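# The Limit of Robustness of Iterative Proximal Minimization: A Condition-Number Threshold for Non-Euclidean Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** The iterative proximal minimization (IPM) of Gu, Zhang and Zhou stabilizes saddle search by a super-quadratic penalty with a large factor $\rho$. We study it on potentials whose Hessian has index $k$ everywhere, with eigenvalue moduli in $[1,\kappa]$. The penalty is a power greater than two of a strictly convex $C^2$ norm, and $\theta$ is the largest angle between a radius of its unit sphere and the corresponding normal. For the standard weights $\alpha+\beta=2$, IPM with large $\rho$ converges from any prescribed bounded set if $\kappa<\cot^2(\theta/2)$. This threshold is sharp for $2\le k\le d-2$: above it, a single smooth potential traps an open set of orbits for every $\rho>0$. For $k\in\{1,d-1\}$ and $d\ge3$, it is sharp to within an additive error less than one. For $d\ge3$ and any admissible weights, only multiples of the Euclidean norm work for all $\kappa$. For the penalty $\sum_i(x_i-y_i)^4$ proposed with the method, and the standard weights, the threshold is $1+\Theta(d^{-1/4})$.

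**Key words.** saddle point, iterative proximal minimization, global convergence, counterexample

**AMS subject classifications.** 65K05, 65K10, 34E15

## 1. Introduction

Transition states of a molecular system are index-1 saddle points of its potential energy. The dimer method [4], the gentlest ascent dynamics [5] and the iterative minimization formulation (IMF) [3] locate them by reversing the force along the lowest Hessian mode. The IMF converges quadratically, but it needs a good initial guess.

To enlarge the basin of attraction, Gu, Zhang and Zhou [1] added a super-quadratic penalty to the auxiliary function of the IMF; see also the later version [2]. Their model penalty is $\sum_i(x_i-y_i)^4$. From a planar experiment they infer that, with a large penalty factor, starting in the index-1 region suffices for convergence [1, Section 5.1].

The most favourable setting for this inference is a potential whose index-1 region is the whole space and whose gradient is coercive. Levitt and Ortner [6] proved that the idealized saddle dynamics converges globally there, and proposed this class as the analogue of convex functions for saddle search. Their own cycling examples come from eigenvalue crossings outside the index-1 region. Su, Zhang and Zhao [7] recently gave a different, globally convergent first-order method for potentials with bounded and uniformly nondegenerate Hessian.

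We show that IPM can fail even for these potentials. The cause is a mismatch between the norm of the penalty and the Euclidean structure that defines the eigenvectors. The preconditioned methods of [8, 9] change the metric of the step and of the eigenproblem together, while [10] preconditions the translation and keeps a Euclidean reflection. We know of no earlier result that measures the effect of such a mismatch on global convergence.

For powers of strictly convex $C^2$ norms and the standard weights, one angle $\theta$ governs the answer. The critical condition number is $\cot^2(\theta/2)$ for $2\le k\le d-2$, and exceeds this value by less than one for $k\in\{1,d-1\}$, $d\ge3$. For example, the model penalty fails on an index-1 potential with condition number $21$ in $\mathbb R^3$, and on one with condition number $3.6$ in $\mathbb R^{100}$. No value of $\rho$ repairs this. The plane is exceptional, since some non-Euclidean norms work there for every condition number.

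The convergence statement adapts the Lyapunov function $|\nabla V|$ of [6]. The main work is the matching counterexample. It combines explicit paths of Hessians with a relaxation oscillation, using the logarithmic cutoff familiar from Gromov's local flexibility lemma [11, 12]; compare also [7, Example 2.9].

Section 2 recalls IPM, and Section 3 describes its steps when $\rho$ is large. Section 4 states and proves the main theorems. Section 5 treats the quartic penalty and the plane, and Section 6 concludes.

## 2. Background

### 2.1. Potentials of index $k$

Throughout, $1\le k\le d-1$ and $\kappa>1$.

**Notations:**

1. $\langle\cdot,\cdot\rangle$ and $|\cdot|$ are the Euclidean inner product and norm. For a symmetric matrix, $|H|=(H^2)^{1/2}$.
2. $\mathcal K_k(\kappa)$ is the set of symmetric $d\times d$ matrices with exactly $k$ negative eigenvalues and all eigenvalue moduli in $[1,\kappa]$.
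3. $\mathcal V_k(\kappa)$ is the set of $V\in C^2(\mathbb R^d)$ with $\nabla^2V(x)\in\mathcal K_k(\kappa)$ for all $x$.
4. $\Pi(H)$ is the orthogonal projection onto the negative spectral subspace of $H$.

The Hadamard–Lévy theorem says that a $C^1$ self-map of $\mathbb R^d$ with uniformly bounded inverse Jacobian is a diffeomorphism; see [7, Lemma 2.1]. Hence each $V\in\mathcal V_k(\kappa)$ has exactly one critical point $x^*$, and $|\nabla V|$ has compact sublevel sets.

### 2.2. Review of iterative proximal minimization

Fix $\alpha,\beta$ with $\gamma:=\alpha+\beta>1$. With $\Pi=\Pi(\nabla^2V(x))$, the auxiliary function is
$$W(y;x)=(1-\alpha)V(y)+\alpha V\big(y-\Pi(y-x)\big)-\beta V\big(x+\Pi(y-x)\big).$$
(The first term is printed as $(1-\alpha)V(x)$ in [1]. We follow the derivative formulas there and the definition in [2].) Put $J(H)=I-\gamma\Pi(H)$. At $y=x$, the gradient and Hessian of $W$ are $Jg$ and $JH$, where $g=\nabla V(x)$ and $H=\nabla^2V(x)$. For the standard value $\gamma=2$, the matrix $J$ is a reflection.

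**Assumption 1.** The penalty is $P=N^m$, where $m>2$ and $N$ is a norm that is $C^2$ away from $0$ and has a strictly convex unit ball.

An *orbit* of IPM is any sequence with
$$x_{n+1}\in\Phi_\rho(x_n):=\operatorname*{argmin}_{y\in\mathbb R^d}\ \big\{W(y;x_n)+\rho P(y-x_n)\big\}.$$
Minimizers exist because $W$ has a bounded Hessian and $m>2$. Multiplying $V$ or $N$ by a positive constant only rescales $\rho$.

**Definition 1.** IPM is *robust* for $V$ if, for every bounded set, all orbits starting in that set converge to $x^*$ once $\rho$ is large enough.

The potential $V$ is a *trap* if, for every $\rho>0$, all orbits starting in some nonempty bounded open set stay in a compact set not containing $x^*$, and one open set serves for all large $\rho$. In particular, IPM is not robust for a trap.

## 3. Geometric interpretation of a large penalty

Let $\Sigma=\{N=1\}$, and let $\nu=\nabla N/|\nabla N|$ be its Gauss map. It is an odd $C^1$ homeomorphism from $\Sigma$ onto $\mathbb S^{d-1}$. Define
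$$\psi(w)=\nu^{-1}(w/|w|),\qquad \theta=\max_{\tau\in\Sigma}\angle(\tau,\nu(\tau))\in[0,\pi/2).$$
Thus $\theta=0$ exactly when $N$ is a multiple of $|\cdot|$.

**Lemma 1.** *Let $V\in C^2$ have a bounded Hessian, let $\nabla^2V(x)$ be invertible, and let $x+h\in\Phi_\rho(x)$. Then*
$$\rho|h|^{m-1}\le C(|g|+|h|).\tag{3.1}$$
*As $\rho|g|^{m-2}\to\infty$, we have $|h|/|g|\to0$ and $h/N(h)-\psi(-Jg)\to0$, uniformly in $x$.*

*Proof.* Comparing $y=x+h$ with $y=x$ gives $\rho P(h)\le C(|g||h|+|h|^2)$, which proves (3.1). For $u=|h|/|g|$ this reads $\rho|g|^{m-2}u^{m-1}\le C(1+u)$, so $u\to0$. The first order condition is $\rho\nabla P(h)=-Jg+O(|h|)$. Hence $h\ne0$, and $h/N(h)=\psi(\nabla P(h))$ gives the last claim. ∎

For large $\rho$, IPM therefore takes short steps along the field $\psi(-J\nabla V)$. This field is continuous but need not be Lipschitz: for the $\ell^4$ norm it involves cube roots. We will not use uniqueness of its trajectories.

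Call $\tau\in\Sigma$ *regular* if the shape operator $D\nu(\tau)$ is invertible, and hence positive definite. Regular points are dense. Indeed, an open set of critical points would have an open image under $\nu$, contrary to Sard's theorem.

## 4. The threshold for global convergence

### 4.1. Main result and the convergent range

For $\theta>0$ and $c=\cot\theta$, put
$$\kappa_0(\theta)=\cot^2\frac\theta2=1+2c^2+2c\sqrt{c^2+1},\qquad \kappa_1(\theta)=1+2c^2+2c\sqrt{c^2+2}.$$
Then $\kappa_0<\kappa_1<\kappa_0+1$, and $\kappa_1$ is the larger root of $(\kappa-1)^2=4c^2(\kappa+1)$. Set $\kappa_0(0)=\infty$.

**Theorem 2.** *Let Assumption 1 hold, with $\theta>0$ and $\alpha+\beta=2$.*

1. *If $\kappa<\kappa_0(\theta)$, IPM is robust for every $V\in\mathcal V_k(\kappa)$.*
2. *If $2\le k\le d-2$ and $\kappa>\kappa_0(\theta)$, then $\mathcal V_k(\kappa)$ contains a $C^\infty$ trap.*
3. *If $d\ge3$, $k\in\{1,d-1\}$ and $\kappa>\kappa_1(\theta)$, then $\mathcal V_k(\kappa)$ contains a $C^\infty$ trap.*

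The proof rests on four propositions. Assumption 1 is in force throughout, and $\gamma>1$ is arbitrary unless stated otherwise.

**Proposition 3.** *Let $\Gamma=\max\{\gamma-1,(\gamma-1)^{-1}\}$. If $\Gamma\kappa<\kappa_0(\theta)$, IPM is robust for every $V\in\mathcal V_k(\kappa)$.*

*Proof.* The symmetric matrix $A=J^{-1}H$ has spectrum in a fixed interval $[\mu,\Gamma\kappa\mu]$ with $\mu>0$. For unit vectors $u,w$ at angle at most $\theta$, polarization gives the Kantorovich–Wielandt bound
$$\langle Au,w\rangle\ge\frac\mu4|u+w|^2-\frac{\Gamma\kappa\mu}4|u-w|^2\ge\mu\Big(\cos^2\frac\theta2-\Gamma\kappa\sin^2\frac\theta2\Big)>0.\tag{4.1}$$

Fix a sublevel set of $|\nabla V|$ containing the initial points. On it, (3.1) shows that $h\to0$ uniformly as $\rho\to\infty$. Let $b=\rho\nabla P(h)$ and $g^+=\nabla V(x+h)$. The first order condition $Jg+JHh+b=o(|h|)$ and Taylor's formula give
$$g=-Hh-J^{-1}b+o(|h|),\qquad g^+=-J^{-1}b+o(|h|),\tag{4.2}$$
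with uniform remainders. By (4.1), for large $\rho$,
$$|g|^2-|g^+|^2=|Hh|^2+2\langle Ah,b\rangle+o\big(|h|(|h|+|b|)\big)\ge c_1|h|(|h|+|b|).$$
Since $|g|+|g^+|\le C(|h|+|b|)$, we get $|g|-|g^+|\ge c_2|h|$. The orbit thus stays in the sublevel set, and its steps tend to zero. For fixed $\rho$ we then have $b\to0$, so $g\to0$ by (4.2). ∎

### 4.2. From a reversal to a trap

Fix a regular $\tau\in\Sigma$, let $p=\nu(\tau)$, and suppose $\vartheta:=\angle(\tau,p)>0$. Rescale $N$ so that $|\tau|=1$. Let $Z=p^\perp$, and let $\pi$ be the projection onto $Z$ along $\tau$. A function $u$ on $Z$ is identified with $u\circ\pi$. Thus $\nabla^2u$ is a $d\times d$ matrix that annihilates $\tau$.

**Definition 2.** A *reversal* in $\mathcal K_k(\kappa)$ consists of a unit vector $q$ and a smooth path $(H_t)_{0\le t\le1}$ in the interior of $\mathcal K_k(\kappa)$ with the following properties.

- **(a)** $H_t\tau$ does not depend on $t$.
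- **(b)** $J(H_i)q$ is a positive multiple of $(-1)^ip$ for $i=0,1$. The orthogonal projection of $J(H_t)q$ onto $Z$ is nonzero for $0<t<1$ and has nonzero derivative at $t=0,1$.
- **(c)** For $i=0,1$ there is a cubic form $C_i$ on $Z$ such that $\langle z,DJ(H_i)[\nabla^2C_i(z)]\,q\rangle<0$ for all $z\in Z\setminus\{0\}$.

Where the force $-\nabla V$ equals $q$, property (b) says that the Hessians $H_0$ and $H_1$ send IPM in the opposite directions $\pm\tau$. Property (a) lets them coexist in thin tubes parallel to $\tau$. Property (c) keeps orbits inside these tubes.

**Proposition 4.** *If $d\ge3$ and $\mathcal K_k(\kappa)$ contains a reversal, then $\mathcal V_k(\kappa)$ contains a $C^\infty$ trap.*

*Proof.* We build two parallel tubes. An orbit climbs in the first, is released into the second, descends, and is released into the first again.

**Step 1: two sinks.** Write
$$\psi(J(H)q)=\sigma(H)\tau+Y(H),\qquad Y(H)\in Z.$$
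The functions $\sigma$ and $Y$ are continuous, and are $C^1$ near $H_0$ and $H_1$. We have $\sigma(H_i)=(-1)^i$. Moreover, $Y(H)=0$ exactly when $J(H)q$ is parallel to $p$.

Give $Z$ the inner product $(z,z')=\langle D\nu(\tau)z,z'\rangle$, with norm $\|\cdot\|$. All balls in $Z$ refer to this norm. The derivative $D\psi(\pm p)$ vanishes on $p$ and equals $D\nu(\tau)^{-1}$ on $Z$. So $(z,DY(H_i)[B])$ is a fixed positive multiple of $\langle z,DJ(H_i)[B]q\rangle$.

Put $B_iz=\nabla^2C_i(z)$. By (c), the linear map $z\mapsto DY(H_i)[B_iz]$ is invertible, and for some $r_0>0$,
$$(z,Y(H_i+B_iz))<0,\qquad(-1)^i\sigma(H_i+B_iz)>0\qquad(0<\|z\|\le r_0).\tag{4.3}$$
By (b), there are $a\in(0,1/6)$ and $y_0,y_1\in Z$ such that $(-1)^i\sigma(H_t)>0$ and $(Y(H_t),y_i)>0$ for $0<|t-i|\le3a$.

**Step 2: the background.** For $0<\eta<1$, choose a smooth nondecreasing function $\varphi_\eta$ of $\|z\|$ that is $0$ near $0$, is $1$ for $\|z\|\ge1$, and satisfies
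$$\|z\|\,\|D\varphi_\eta\|+\|z\|^2\|D^2\varphi_\eta\|\le\eta.$$
A slowly varying function of $\log\|z\|$ will do.

Suppose $u_t(z)$ is smooth and vanishes, together with its $z$-gradient, at $z=0$. Let $\omega(z)=t'+(t''-t')\varphi_\eta(z/\ell)$. The $t$-derivatives of $u_t$ are $O(\|z\|^2)$, and those of $\nabla u_t$ are $O(\|z\|)$. The chain rule therefore gives
$$\nabla^2\big[u_{\omega(z)}(z)\big]=\nabla^2u_t(z)\big|_{t=\omega(z)}+O(\eta),\tag{4.4}$$
uniformly in $t',t''\in[0,1]$ and $\ell\in(0,1]$.

Call a function $u$ *admissible* if $H_0+\nabla^2u$ lies everywhere in the interior of $\mathcal K_k(\kappa)$. Let $\chi\in C_c^\infty(Z)$ equal $1$ on $\{\|z\|\le3\}$. For small $\zeta\in Z\setminus\{0\}$, set
$$F_t(z)=\tfrac12\big\langle z,(H_{t(1-\varphi_{\eta_0}(z))}-H_0)z\big\rangle+\chi(z/\|\zeta\|)\big[(1-t)C_0(z)+tC_1(z-\zeta)\big].$$
The second term has Hessian $O(\|\zeta\|)$. By (a) and (4.4), all $F_t$ are admissible if first $\eta_0$ and then $\zeta$ are small. They have a common compact support, and
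$$H_0+\nabla^2F_t(z)=H_t+(1-t)B_0z+tB_1(z-\zeta)\qquad(\|z\|\le3\|\zeta\|).$$
At the points $z_0=0$ and $z_1=\zeta$, these matrices are
$$G_0(t)=H_t-tB_1\zeta,\qquad G_1(t)=H_t+(1-t)B_0\zeta.$$
We fix $\zeta$, with $\|\zeta\|\le r_0$, so that for $i=0,1$,
$$\begin{aligned}(-1)^i\sigma(G_i(t))&>0&&\text{for }|t-i|\le3a,\\ (Y(G_i(t)),y_i)&>0&&\text{for }a\le|t-i|\le3a,\\ Y(G_i(t))&\ne0&&\text{for }|t-i|\ge a.\end{aligned}\tag{4.5}$$
All of this holds for small $\zeta$ by continuity, except possibly the last line near $t=1-i$. There the implicit function theorem and Step 1 show that the small $\zeta$ for which $Y(G_i(t))$ has a zero lie on a $C^1$ arc. Since $\dim Z\ge2$, we can choose $\zeta$ off these two arcs.

**Step 3: the tubes.** Let $F^i_t$ be $F_t$ minus its first order Taylor polynomial at $z_i$. For $t,t_0,t_1\in[0,1]$ and $\ell<\|\zeta\|/2$, define
$$U=F_t+\sum_{i=0}^1\big(F^i_{\omega_i(z)}-F^i_t\big),\qquad\omega_i(z)=t_i+(t-t_i)\varphi_\eta\Big(\frac{z-z_i}\ell\Big).$$
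The $i$-th correction vanishes for $\|z-z_i\|\ge\ell$. On a small closed ball $\mathcal O_i$ about $z_i$, the cutoff is zero and $U$ equals $F_{t_i}$ plus an affine function. By (4.4),
$$H_0+\nabla^2U(z)=G_i(\omega_i(z))+O(\eta+\|z-z_i\|)\qquad(\|z-z_i\|\le\|\zeta\|/2).\tag{4.6}$$
Hence $U$ is admissible for all values of the three parameters once $\eta$ and $\ell$ are small.

Now let the parameters be smooth nondecreasing functions of a height $s\in[-3,4]$:

- $t=0$ for $s\le0$, and $t=1$ for $s\ge1$;
- $t_0=0$ for $s\le2$, and $t_0=a$ for $s\ge3$;
- $t_1(s)=1-t_0(1-s)$.

Outside $[-3,4]$, move $(t,t_0,t_1)$ smoothly to $(0,0,0)$. There $U=\chi(z/\|\zeta\|)C_0(z)$ has a small Hessian, and we multiply it by a factor decreasing to zero. We obtain $U\in C_c^\infty(\mathbb R\times Z)$ with every $U(s,\cdot)$ admissible.

Write $\sigma(s,z)$ and $Y(s,z)$ for the values of $\sigma$ and $Y$ at $H_0+\nabla_z^2U(s,z)$. Each argument below has a counterpart with the indices $0,1$ exchanged and $s$ replaced by $1-s$. We choose all constants to serve both.

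**Step 4: leaving a tube.** Let $\mathcal M=\{z:\varphi_\eta(z/\ell)\le2a\}$, a closed ball of radius $R<\ell$.

*Claim. Let $\eta,\ell$ be small and fix $s\in[1,4]$. Every solution of $\dot z=Y(s,z)$ that starts at a point with $\|z\|=R$ and $(z,Y(s,z))\ge0$ converges to $\zeta$.*

For these $s$ we have $t=t_1=1$. So $Y(s,z)=Y(H_1+B_1(z-\zeta))$ for $\ell\le\|z\|\le3\|\zeta\|$. Let hats denote normalization in $\|\cdot\|$. By (4.3), the vector $y=Y(G_0(1))$ satisfies $c_0:=(\hat y,\hat\zeta)>0$. Put $K=10/c_0$, which does not depend on $\eta$ or $\ell$.

Suppose $R\le r=\|z\|\le2K\ell$ and $r/2\le\|z'\|\le2Kr$. Then $\omega_0(z)\ge2a$ and $|\omega_0(z')-\omega_0(z)|\le\eta\log(2K)$. By (4.5), (4.6) and uniform continuity, for small $\eta,\ell$ we have $Y(s,z)\ne0$ and
$$\|Y(s,z')-Y(s,z)\|\le\|Y(s,z)\|/(4K).\tag{4.7}$$

Assume also that $(z,Y(s,z))\ge0$, and follow a solution from $z$ for the time $Kr/\|Y(s,z)\|$. Straight motion with velocity $Y(s,z)$ keeps the norm in $[r,(K+1)r]$. By (4.7), the solution stays within $r/4$ of this motion, so it never leaves the annulus where (4.7) holds. Its endpoint $z^+$ satisfies
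$$\|z^+-Kr\hat Y(s,z)\|\le\tfrac54r.$$
It follows that $8r\le\|z^+\|\le2Kr$ and, by (4.7), that $(z^+,Y(s,z^+))>0$.

Repeat this argument until $r\in[\ell,2K\ell]$, and then once more. In the last round $Y(s,z)=y+o(1)$ as $\ell\to0$, so $(\hat Y(s,z),\hat\zeta)\ge c_0/2$. Therefore $(z^+,\hat\zeta)\ge3\ell$, and
$$\|z^+-\zeta\|\le\|\zeta\|-3\ell+O(\ell^2)<\|\zeta\|-\ell.$$
The open ball of radius $\|\zeta\|-\ell$ about $\zeta$ misses the first tube. In it, (4.3) forces convergence to $\zeta$. This proves the claim.

By (4.5) and (4.6), we may also take $\eta,\ell$ so small that
$$\sigma>0\ \text{ on }[2,4]\times\mathcal M,\qquad(Y,y_0)>0\ \text{ on }[3,4]\times\mathcal M.\tag{4.8}$$
Indeed, $\omega_0\le3a$ on the first set and $a\le\omega_0\le3a$ on the second. We now fix $\eta$ and $\ell$.

**Step 5: the oscillation.** For $0<\varepsilon\le\delta$, call a Lipschitz curve $(s,z)$ a *$\delta$-solution* if, almost everywhere,
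$$|\dot s-\varepsilon\sigma(s,z)|\le\varepsilon\delta,\qquad\|\dot z-Y(s,z)\|\le\delta.$$
By Peano's theorem, a $\delta$-solution on a finite interval extends to all later times. We show that, for small $\delta$, all $\delta$-solutions starting in $(-3,2)\times\operatorname{int}\mathcal O_0$ stay in a compact set $\mathcal C$ independent of $\varepsilon$.

On $[-3,2]\times\mathcal O_0$, the Hessian is $H_0+B_0z$. By (4.3), the curve stays in $\mathcal O_0$ and climbs to $s=2$. By (4.8), it keeps climbing while $z\in\mathcal M$, and it can remain in $\mathcal M$ only for a bounded time after $s=3$. It therefore first meets $\partial\mathcal M$ at a height $s\in[2,7/2]$. At that moment $(z,Y(s,z))\ge-\delta R$.

There is a $T$ such that, for all small $\delta$, the curve then enters $\operatorname{int}\mathcal O_1$ within time $T$. Otherwise, take counterexamples with $\delta\to0$ and $T\to\infty$. Their speeds are bounded, so a subsequence converges locally uniformly to a solution of $\dot z=Y(s,z)$ with $s$ constant. The limit meets the hypotheses of the claim but never enters $\operatorname{int}\mathcal O_1$, a contradiction.

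During this passage $s$ changes by $O(\varepsilon T)$, so the curve arrives in $(1,4)\times\operatorname{int}\mathcal O_1$. The symmetric argument returns it to $(-3,0)\times\operatorname{int}\mathcal O_0$, and the cycle repeats. Throughout, $s\in[-3,4]$, and $z$ is either in a tube or on a passage of duration at most $T$. This gives $\mathcal C$. Fix such a $\delta$.

**Step 6: the potential.** Let $\bar x=-H_0^{-1}q$, and define
$$\Theta(\bar x+\varepsilon s\tau+\varepsilon^2z)=\varepsilon^4U(s,z),\qquad V(x)=\tfrac12\langle x,H_0x\rangle+\sum_{j\ge0}4^j\Theta(2^{-j}x).$$
For small $\varepsilon$, the summands have disjoint supports that avoid $0$. Let $x=2^j(\bar x+\varepsilon s\tau+\varepsilon^2z)$, with $(s,z)$ in a fixed compact neighbourhood of $\mathcal C\cup\operatorname{supp}U$. Uniformly in $j$,
$$\nabla V(x)=-2^j\big(q+O(\varepsilon)\big),\qquad\nabla^2V(x)=H_0+\nabla_z^2U(s,z)+O(\varepsilon).$$
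Thus, for small $\varepsilon$, the smooth function $V$ belongs to $\mathcal V_k(\kappa)$ and has $x^*=0$. Also, $\psi(-J\nabla V)\to\sigma(s,z)\tau+Y(s,z)$ uniformly as $\varepsilon\to0$. Fix $\varepsilon\le\delta$ so that both components of the error are below $\delta/2$.

Join consecutive iterates by segments, traversed with velocity $2^j\varepsilon^2h/N(h)$. Suppose $\rho\,2^{j(m-2)}$ is large enough. By Lemma 1, every step starting in the $j$-th copy of $\mathcal C$ is then so short, and so close to its limiting direction, that its segment is a $\delta$-solution in the coordinates $(s,z)$.

By induction and Step 5, every orbit starting in the $j$-th copy of $(-3,2)\times\operatorname{int}\mathcal O_0$ stays in the $j$-th copy of $\mathcal C$, which does not contain $0$. For any $\rho>0$, a large $j$ works. For all large $\rho$, the choice $j=0$ works. ∎

### 4.3. Construction of reversals

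We use the standard perturbation formula in an orthonormal eigenbasis of $H$:
$$DJ(H)[B]=\gamma\sum_{i,j:\ \lambda_i\lambda_j<0}\frac{\langle v_i,Bv_j\rangle}{|\lambda_i|+|\lambda_j|}\,v_iv_j^\top.\tag{4.9}$$
Choose a unit vector $q$ orthogonal to $\tau$ and $p$, and let $S=I-2qq^\top$. The next lemma reduces the construction to dimension three or four.

**Lemma 5.** *Let $E$ be a subspace containing $\tau,p,q$. Let $H_t$ be a smooth path of invertible symmetric operators on $E$ that satisfies (a), (b) and $H_1=SH_0S$. Suppose (c) holds for $i=0$ on $Z\cap E$. Then $H_t\oplus H^\perp$ satisfies (a)–(c) for every invertible symmetric $H^\perp$ on $E^\perp$.*

*Proof.* Only (c) needs checking. Let $e_l$ be an orthonormal eigenbasis of $H^\perp$, with eigenvalues $\lambda_l$. Add to $C_0$ the terms $\frac12\langle e_l,x\rangle^2\langle w_l,x\rangle$, with $w_l\in E\cap\tau^\perp$. By (4.9), they add $\sum_l\langle w_l,u_l\rangle\langle e_l,z\rangle^2$ to the quadratic form in (c), where
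$$u_l=\gamma\sum_{j:\ \lambda_j\lambda_l<0}\frac{\langle v_j,q\rangle}{|\lambda_j|+|\lambda_l|}\,v_j\in E.$$

Since $J(H_0)q\perp q$, the vector $q$ has nonzero components in both the positive and the negative spectral subspace of $H_0$. So $u_l$ is a nonzero vector in one of them. The vector $\tau$ lies in neither, since otherwise $J\tau\parallel\tau$ and $\langle\tau,Jq\rangle=0$, contrary to $\langle\tau,p\rangle>0$. Thus $u_l$ is not parallel to $\tau$, and we can choose $w_l$ with $\langle w_l,u_l\rangle<0$. This proves (c) for $i=0$.

For $i=1$, take $C_1=-C_0\circ S$. Because $Sq=-q$, the form for $i=1$ at $z$ equals the form for $i=0$ at $Sz$. ∎

Properties (a)–(c) survive multiplication of the path by a positive constant. It therefore suffices to find paths whose eigenvalue moduli lie in an interval with endpoint ratio less than $\kappa$.

**Proposition 6.** *If $\gamma=2$, $2\le k\le d-2$ and $\kappa>\kappa_0(\vartheta)$, there is a reversal in $\mathcal K_k(\kappa)$.*

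*Proof.* Take orthonormal vectors $e_1=\tau$, $e_2$, $e_3$, $e_4=q$ with $p=\cos\vartheta\,e_1+\sin\vartheta\,e_2$. On their span $E$, let
$$H(b,\phi)=\begin{pmatrix}0&0&1&0\\0&-\sin\phi&-b&\cos\phi\\1&-b&0&0\\0&\cos\phi&0&\sin\phi\end{pmatrix}.$$
With $b_0=2\cot\vartheta$, let $(b,\phi)$ follow the segments
$$(b_0,0)\to(0,0)\to(0,\pi)\to(b_0,\pi).$$
Parametrize this path smoothly, with nonzero speed at its two ends. Since $H\tau=e_3$, property (a) holds. Also $H(b,\pi)=SH(b,0)S$.

For $\phi=0$, the polar decomposition of the lower left block $M$ gives
$$J=\begin{pmatrix}0&O^\top\\O&0\end{pmatrix},\qquad M=\begin{pmatrix}1&-b\\0&1\end{pmatrix},\qquad O=\frac1{\sqrt{4+b^2}}\begin{pmatrix}2&-b\\b&2\end{pmatrix}.$$
The eigenvalues of $H$ are $\pm\big(\sqrt{1+b^2/4}\pm b/2\big)$. Their moduli lie in $[\tan\frac\vartheta2,\cot\frac\vartheta2]$, an interval of ratio $\kappa_0(\vartheta)$. Further,
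$$Jq=(be_1+2e_2)/\sqrt{4+b^2}.$$
This vector is parallel to $p$ only at $b=b_0$, where it equals $p$. There $\partial_b(Jq)$ is a negative multiple of $n=-\sin\vartheta\,e_1+\cos\vartheta\,e_2$.

For $\phi=\pi$, the vector $Jq$ changes sign. For $b=0$, the matrix $H$ is an involution of index two, and $Jq=\cos\phi\,e_2+\sin\phi\,e_4$ is never parallel to $p$. This proves (b).

For (c), write $z=z_nn+z'$ with $z'\in E'=\operatorname{span}(e_3,e_4)$. By (4.9), the matrix $X=DJ(H_0)[B]$ solves
$$|H_0|X+X|H_0|=B-JBJ.$$
Here $|H_0|$ is block diagonal, so $X$ is block diagonal whenever $B$ is.

Let $u_1,u_2\in E'$ be orthonormal eigenvectors of $|H_0|$, with eigenvalues $a_1,a_2$. Both $\langle q,u_j\rangle$ are nonzero, because $MM^\top$ is not diagonal. The cubic $C'=-\frac16\sum_j\langle q,u_j\rangle\langle u_j,x\rangle^3$ contributes to the form in (c) the term
$$-\sum_j\frac{\langle q,u_j\rangle^2\langle u_j,z'\rangle^2}{2a_j},$$
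which is negative definite in $z'$.

The cubic $C''=-\frac12x_2^2x_3$ has
$$\nabla^2C''(z)=z_n\cos\vartheta\,\partial_bH-\langle z',e_3\rangle e_2e_2^\top.$$
It contributes a negative multiple of $z_n^2$ plus a quadratic form in $z'$. Both cubics are constant along $\tau$, so $C_0=C'+\epsilon C''$ satisfies (c) for small $\epsilon>0$.

Finally, apply Lemma 5 with $k-2$ further eigenvalues $-1$ and all remaining eigenvalues $+1$. ∎

**Proposition 7.** *Let $d\ge3$. For every $k$ and $\gamma>1$, there is a reversal in $\mathcal K_k(\kappa)$ when $\kappa$ is large enough. If $\gamma=2$, every $\kappa>\kappa_1(\vartheta)$ suffices.*

*Proof.* Write $\tau=\cos\vartheta\,p+\sin\vartheta\,e$, where $e\perp p$ is a unit vector, and let $E=\operatorname{span}(p,q,e)$. Choose $\phi_0\in(0,\pi/2)$ with $\sin^2\phi_0=1/\gamma$. As $\phi$ runs linearly from $\phi_0$ to $-\phi_0$, put
$$v=\cos\phi\,p-\sin\phi\,q,\qquad u=\sin\phi\,p+\cos\phi\,q,\qquad\xi=\cot\vartheta\sin\phi.$$
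Let $\xi_0=\cot\vartheta\sin\phi_0$, and let $\kappa'>1$ solve $(\kappa'-1)^2=8\xi_0^2(\kappa'+1)$. For $\gamma=2$, this gives $\kappa'=\kappa_1(\vartheta)$. With $c=(\kappa'+3)/2$, define on $E$
$$H(\phi)=-I+c\,ee^\top+\frac c{1+\xi_0^2}(u-\xi e)(u-\xi e)^\top.$$
Since $u-\xi e\perp\tau$, property (a) holds. Also $H(-\phi)=SH(\phi)S$ and $Hv=-v$.

On $\operatorname{span}(u,e)$, the positive matrix $H+I$ has determinant $c^2/(1+\xi_0^2)=2(\kappa'+1)$ and trace at most $2c=\kappa'+3$. So the other two eigenvalues of $H$ lie in $[1,\kappa']$. Property (b) follows from
$$Jq=\gamma\sin\phi\cos\phi\,p+(1-\gamma\sin^2\phi)\,q.$$

For (c), take $\phi=\phi_0$ and $z=z_qq+z_ee$. If $B$ is symmetric and $B\tau=0$, formula (4.9) gives
$$\langle z,DJ(H_0)[B]q\rangle=-\gamma\sin\phi_0\,\langle Bv,Lz\rangle,\qquad Lz=\pi(H_0+I)^{-1}(2\cos\phi_0\,z_qu+z_ee),$$
where the inverse is taken on $\operatorname{span}(u,e)$. Since $\pi p=-\tan\vartheta\,e$, the matrix of $L$ in the basis $(q,e)$ is
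$$\frac1c\begin{pmatrix}\cos\phi_0&0\\-\sin^2\phi_0/\xi_0&1\end{pmatrix}\begin{pmatrix}1+2\xi_0^2&\xi_0\\\xi_0&1\end{pmatrix}\begin{pmatrix}2\cos\phi_0&0\\0&1\end{pmatrix}.$$
Its determinant is positive, and so is its trace $(3+4\xi_0^2)\cos^2\phi_0/c$. Its eigenvalues therefore have positive real parts. Lyapunov's theorem provides a symmetric bilinear form $Q$ with $Q(z,Lz)>0$ for $z\ne0$.

Since $\pi v\ne0$, integration in the direction $\pi v$ gives a cubic form $C_0$ on $Z\cap E$ with $D^3C_0(\pi v,\cdot,\cdot)=Q$. Then $\langle\nabla^2C_0(z)v,Lz\rangle=Q(z,Lz)$, which proves (c). Lemma 5, with further eigenvalues $\pm1$, now covers $1\le k\le d-2$.

For $k=d-1$, start from an index-1 reversal for $\gamma'=\gamma/(\gamma-1)$, and replace $(H_t,q,C_i)$ by $(-H_t,-q,-C_i)$. The identity $J_\gamma(-H)=-(\gamma-1)J_{\gamma'}(H)$ shows that this is a reversal for $\gamma$. If $\gamma=2$, then $\gamma'=2$. ∎

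**Proof of Theorem 2.** Statement 1 is Proposition 3 with $\Gamma=1$. For Statements 2 and 3, choose a regular $\tau$ whose angle $\vartheta$ is so close to $\theta$ that $\kappa>\kappa_0(\vartheta)$ or $\kappa>\kappa_1(\vartheta)$, respectively. Proposition 6 or 7 gives a reversal, and Proposition 4 gives the trap. ∎

**Remark 1.** The papers [1, 2] assume that $V$ is globally Lipschitz, which excludes $\mathcal V_k(\kappa)$. This assumption does not prevent the failure.

Keep only the term $j=0$ in Step 6. In eigencoordinates of $H_0$, replace the quadratic part by $\sum_i\lambda_if(x_i)$, where $f(r)=r^2/2$ on a large interval, $0<f''\le1$, and $f'$ is bounded. The new potential is Lipschitz, has a bounded Hessian of index $k$ everywhere, and has one critical point. Lemma 1 still applies, so the same open set is trapped for all large $\rho$.

### 4.4. Generalization to all weights

No tuning of $\alpha$ and $\beta$ makes a non-Euclidean norm work for every condition number when $d\ge3$.

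**Theorem 8.** *Let Assumption 1 hold, with $d\ge3$, $1\le k\le d-1$ and $\alpha+\beta>1$. The following are equivalent:*

1. *IPM is robust for every $V\in\bigcup_\kappa\mathcal V_k(\kappa)$;*
2. *$N$ is a multiple of the Euclidean norm.*

*Proof.* If $\theta=0$, Proposition 3 applies for every $\kappa$. If $\theta>0$, some regular point has $\vartheta>0$, and Propositions 7 and 4 give a trap. ∎

## 5. Examples

### 5.1. The quartic penalty

**Corollary 9.** *Let $P(h)=\sum_ih_i^4$ and $\alpha+\beta=2$. As $d\to\infty$, the thresholds in Theorem 2 satisfy*
$$\kappa_0-1\sim\frac8{(27d)^{1/4}},\qquad\kappa_1-1\sim\frac{8\sqrt2}{(27d)^{1/4}}.$$
*For every $k$, there is a trap in $\mathcal V_k(21)$ when $d\ge3$, and in $\mathcal V_k(3.6)$ when $d\ge100$.*

*Proof.* Put $u_i=h_i^2$ and normalize by $\sum u_i^2=1$. Then $\cos^{-2}\theta$ is the maximum of $(\sum u_i)(\sum u_i^3)$.

Let $\epsilon=d^{-1/4}$ and $w=\sum_{u_i>\epsilon}u_i^2$. We have
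$$\sum u_i^3\le w^{3/2}+\epsilon,\qquad\sum u_i\le\sqrt d\,\big(\epsilon+\sqrt{1-w}\big).$$
Since $w^{3/2}\sqrt{1-w}\le\sqrt{27}/16$, the product is at most $(1+o(1))\sqrt{27d}/16$. This is attained asymptotically by $u_1=\sqrt3/2$ and $u_i=1/(2\sqrt{d-1})$ for $i>1$. Hence $\cot\theta\sim4(27d)^{-1/4}$, which gives the asymptotics.

The vector $(2,1,1,0,\dots,0)$ shows that $\cot^2\theta\le9/2$, so $\kappa_1\le10+\sqrt{117}<21$. A vector with one entry $4$, ninety-nine entries $1$ and all other entries $0$ shows that
$$\cot^2\theta\le\frac{355^2}{115\cdot4195-355^2}<0.354,$$
so $\kappa_1<3.6$. ∎

**Remark 2.** The Hessian of $\sum_ih_i^4$ is singular on the coordinate hyperplanes, so this penalty does not quite satisfy Assumption 1(c) of [1]. That degeneracy is not the cause of the failure. For positive definite $A$, the penalty $\langle h,Ah\rangle^2$ satisfies all of Assumption 1 of [1]. For $d\ge3$, it still admits a trap unless $A$ is a multiple of $I$.

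### 5.2. The plane

The restriction $d\ge3$ in Theorem 8 is necessary. The next statement uses the reciprocal of $N$ on the unit circle, an operation studied in convex geometry [13].

**Proposition 10.** *Let $d=2$ and $\alpha+\beta=2$. Suppose that both $N$ and $\tilde N(h)=|h|^2/N(h)$ are norms as in Assumption 1. Then IPM is robust for every $V\in\bigcup_\kappa\mathcal V_1(\kappa)$. This includes every norm sufficiently $C^2$-close to $|\cdot|$ on the unit circle.*

*Proof.* At the point with polar angle $\phi$, let $f(\phi)$ and $\tilde f(\phi)$ be the polar angles of $\nabla N$ and $\nabla\tilde N$, chosen within $\pi/2$ of $\phi$. Both functions are strictly increasing and commute with translation by $\pi$. Differentiating $N\tilde N=|h|^2$ gives $f+\tilde f=2\phi$.

Let $\Lambda$ be the dual norm of $\tilde N$. It is $C^1$ away from $0$. Let $\phi_0$ be the angle of $\nabla\Lambda(-g)$, and $\phi$ the angle of $X=\psi(-Jg)$. Then $-g$ and $-Jg$ have angles $\tilde f(\phi_0)$ and $f(\phi)$. The mirror of the reflection $J$ therefore has angle $\frac12(f(\phi)+\tilde f(\phi_0))$.

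Measured from this mirror, the vectors $X$ and $J\nabla\Lambda(-g)$ have angles
$$\tfrac12\big(\tilde f(\phi)-\tilde f(\phi_0)\big)\qquad\text{and}\qquad\tfrac12\big(f(\phi)-f(\phi_0)\big).$$
Both lie in the same open quadrant, or on the same half-axis, as $\frac12(\phi-\phi_0)$. The matrix $|H|$ is diagonal and positive in this frame. Hence
$$-\langle\nabla\Lambda(g),HX\rangle=\langle J\nabla\Lambda(-g),|H|X\rangle>0.$$
By Lemma 1, on any compact set avoiding $x^*$, each step decreases $\Lambda(\nabla V)$ by at least $c_1|h|$ once $\rho$ is large.

Near $x^*$, use $\mathcal E(g)=\langle g,|\nabla^2V(x^*)|^{-1}g\rangle$. By (4.2), as $x\to x^*$ and $\rho\to\infty$,
$$\mathcal E(g)-\mathcal E(g^+)=\langle h,|H|h\rangle+2\langle h,b\rangle+o\big(|h|(|h|+|b|)\big)\ge c_2|h|^2,$$
because $\langle h,b\rangle\ge|h||b|\cos\theta$. Thus, for all large $\rho$, orbits in one fixed small sublevel set of $\mathcal E(\nabla V)$ stay there and converge to $x^*$.

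Now fix a sublevel set of $\Lambda(\nabla V)$ containing the initial points. In it, but outside the small set, $\Lambda(\nabla V)$ decreases by at least $c_1|h|$. For fixed $\rho$, the first order condition bounds $|h|$ from below there. Every orbit therefore enters the small set. ∎

## 6. Conclusion

For $d\ge3$, a large penalty factor does not make the index-$k$ region a basin of attraction of IPM, even when that region is all of $\mathbb R^d$. Under Assumption 1 and with the standard weights, the critical condition number is $\cot^2(\theta/2)$ for $2\le k\le d-2$, and is within one of this value for the two remaining indices. Replacing $\sum_ih_i^4$ by $(\sum_ih_i^2)^2$ restores convergence from bounded sets, for large $\rho$, on every class $\mathcal V_k(\kappa)$.

We have not settled the borderline case $\kappa=\kappa_0$, the interval $[\kappa_0,\kappa_1]$ for $k\in\{1,d-1\}$, or the converse of Proposition 10.
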